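# Overlap and the Sharp Overrelaxation Threshold of Asynchronous Multisplitting SOR Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study asynchronous nonlinear multisplitting SOR iterations in which each processor keeps its own copy of an overlapping block, sweeps the whole block, and reads the other unknowns with arbitrary delays. The Jacobian at the solution is assumed to be a consistently ordered symmetric H-matrix with positive diagonal. For $1<\omega<2$ we prove local convergence under all delays once $(2-\omega)\delta$, where $\delta$ is the width of the overlap, exceeds a logarithmic measure of the problem size divided by the contraction gap of an exact Schwarz method. For the Laplacian in dimension $d\ge2$ with mesh width $1/N$, split into two slabs with overlap proportional to $N$, the threshold is exactly $\omega=2-(\sqrt d+o(1))\ln N/\delta$. There the best asymptotic rate guaranteed by overrelaxation has order $1/(N\ln N)$, so asynchrony costs one logarithm against optimal sequential SOR.

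## 1. Introduction

Let $x^*$ solve the system of nonlinear equations

$$F(x)=0,\qquad F:\mathcal D\subset R^n\to R^n,\quad n\ge2, \tag{1.1}$$

where $F$ is continuously differentiable near $x^*$. A multisplitting method distributes (1.1) over $\alpha$ processors by means of

a) index sets $J_1,\dots,J_\alpha$, which cover $\{1,\dots,n\}$ and may overlap;

b) nonnegative matrices $E_i=\operatorname{diag}(e^{(i)}_m)$ with $e_m^{(i)}=0$ for $m\notin J_i$ and $\sum_iE_i=I$.

Bai, Wang and Evans [1] proved local convergence of asynchronous multisplitting AOR methods, including SOR, when $F'(x^*)$ is an H-matrix and

$$0<\omega<\frac{2}{1+\rho(|B|)}, \tag{1.2}$$

$B$ being the Jacobi matrix. For elliptic difference equations with mesh width $1/N$ this bound is $1+O(N^{-2})$, which excludes every parameter that makes SOR fast. Yet the best SOR run in [1] has $\omega=1.85$ and needs about a ninth of the Gauss–Seidel iterations. Its two blocks share a third or more of the unknowns, whereas overlap plays no part in (1.2). This suggests our question: *how much overrelaxation does a given overlap allow, if convergence is required for all delays?*

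In the full model of [1] overlap allows nothing beyond (1.2). That model contains pointwise chaotic relaxation, for which (1.2) is necessary by Chazan and Miranker [2]. We therefore let each processor finish its sweeps and keep its own copy of its block. Everything it receives from other processors may still be arbitrarily stale and out of order.

Later asynchronous AOR theories, such as [3], work under restrictions like (1.2). Overlapping local copies appear in the asynchronous Schwarz methods of [4]. Two-stage methods [5] admit any convergent inner iteration if the received data are frozen for sufficiently many inner steps, while here these data may change at every sweep. The closest work on acceleration is that of Chow, Frommer and Szyld [6] on second order Richardson iteration. Their guaranteed momentum tends to zero as the mesh is refined, although they observe convergence for much larger values. The rates in [7, 8] concern randomized methods with bounded delays. We know of no published result that lets a constant $\omega$ tend to 2 under mesh refinement, with one sweep per exchange and arbitrary delays.

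Theorem 2 is such a result, for consistently ordered symmetric H-matrices with positive diagonal. Theorem 3 shows that its logarithm is necessary, and finds the exact constant for two overlapping slabs in every dimension $d\ge2$. The guiding picture is Garabedian's view of SOR as a damped wave equation [9]. Delays excite waves at the boundary of a block, and the overlap must absorb them before they reach an unknown that another processor reads.

## 2. Asynchronous Method Models

A *schedule* consists of nonempty sets $I(p)\subset\{1,\dots,\alpha\}$ of active processors and integers $0\le s_m^{(i)}(p)\le p$, for $p=0,1,\dots$. Every $i$ lies in infinitely many $I(p)$, and $s^{(i)}_m(p)\to\infty$.

Processor $i$ stores $y^{i,p}\in R^{J_i}$. With these vectors extended by zero, the global iterate is $x^p=\sum_iE_iy^{i,p}$.

**Method I.** At step $p$, idle processors keep their vectors, and each $i\in I(p)$ does the following.

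(I) It sets $u_m=y_m^{i,p}$ for $m\in J_i$, and $u_m=x_m^{s_m^{(i)}(p)}$ for $m\notin J_i$.

(II) For $m\in J_i$ in increasing order, it finds the root $\hat u_m$ near $x_m^*$ of

$$F_m(u_1,\dots,u_{m-1},\hat u_m,u_{m+1},\dots,u_n)=0 \tag{2.1}$$

and overwrites $u_m$ by $(1-\omega)u_m+\omega\hat u_m$.

(III) It stores $y^{i,p+1}=u|_{J_i}$.

**Method II.** Replace (2.1) by $\hat u_m=u_m-F_m(u)/H_m(u)$, where $H_m$ is continuous at $x^*$ and $H_m(x^*)=\partial_mF_m(x^*)$. This covers the SOR-Newton and SOR-Steffensen programs.

These are the methods of [1] with $r=\omega$, applied to the system in which shared unknowns are duplicated, with complete sweeps and no delay on a processor's own unknowns. Duplication does not decrease $\rho(|B|)$, so the theory of [1] gives no more than (1.2) for them.

As in [1], we measure time in *rounds* $[m_l,m_{l+1})$. Put $m_0=0$. Let $m_{l+1}$ be the least integer such that every processor $i$ is active at some $p\in[m_l,m_{l+1})$ with $s_m^{(i)}(p')\ge m_l$ for all $m$ and all $p'\ge p$. In the synchronous schedule $m_l=l$.

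Write $\mathcal E_p=\max_i\|y^{i,p}-x^*|_{J_i}\|_\infty$. A method is *convergent with rate $\sigma>0$* if there are $C,\varepsilon_0>0$ such that, for every schedule,

$$\mathcal E_0\le\varepsilon_0\quad\Longrightarrow\quad \mathcal E_p\le Ce^{-\sigma l}\mathcal E_0\quad\text{for all }p\ge m_l. \tag{2.2}$$

It is *unstable* if, for some schedule with bounded delays and all processors always active, there are starting values $y^{i,0}=x^0|_{J_i}$ with $x^0$ arbitrarily close to $x^*$ whose iterates leave a fixed neighbourhood of the solution. For Method I and affine $F$, our proofs give global convergence and unbounded iterates, respectively.

## 3. Preliminary Results

Throughout, $1<\omega<2$ and $A=F'(x^*)$ is a consistently ordered symmetric H-matrix with positive diagonal. The methods are invariant under diagonal scaling, so we take $A=I-B$, with $B$ symmetric and of zero diagonal. Consistent ordering means that there are integers $\ell_m$ with $\ell_j-\ell_m=\operatorname{sgn}(j-m)$ whenever $B_{mj}\ne0$. Absolute values and inequalities are entrywise, and distances refer to the graph of $B$.

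Let $B_i=L_i+U_i$ be the principal submatrix of $B$ on $J_i$, split into its lower and upper parts. Let $C_i$ consist of the rows $J_i$ of $B$, with the columns $J_i$ set to zero. In both methods a sweep is differentiable at the solution (for Method I, by the implicit function theorem). Its derivatives with respect to the stored and the received data are

$$T_i=(I-\omega L_i)^{-1}[(1-\omega)I+\omega U_i],\qquad W_i=\omega(I-\omega L_i)^{-1}C_i .$$

Put

$$\gamma=\frac{2-\omega}{\omega}=\tanh\eta,\qquad \lambda(w)=\cosh w+\gamma\sinh w=\frac{\cosh(w+\eta)}{\cosh\eta}.$$

For $z=e^{-w}$ we have $\lambda(w)=(1+(\omega-1)z^2)/(\omega z)$. Define polynomials $p_k$ by $\sum_{k\ge1}p_k(\mu)z^k=(\lambda(w)-\mu)^{-1}$. Then $p_k$ has the degree and parity of $\mu^{k-1}$, and

$$p_k(\mu)=\frac{s_+^k-s_-^k}{R},\qquad s_\pm=\frac{\mu\pm R}{1+\gamma},\qquad R=\sqrt{\mu^2-1+\gamma^2}. \tag{3.1}$$

The first lemma is a form of the classical link between SOR and second order Richardson iteration [10, 11].

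**Lemma 1.** *Let $0\le\sigma<\eta$ and $\vartheta=\lambda(-\sigma)$. Then $e^{-\gamma\sigma}\le\vartheta\le1$ and*

$$e^{\sigma k}p_k(\mu)=\vartheta^{-1}\tilde p_k(\mu/\vartheta), \tag{3.2}$$

*where the $\tilde p_k$ belong to $\tilde\gamma=\tanh(\eta-\sigma)$. If $\rho(B_i)<\vartheta$, then $\rho(T_i)<e^{-2\sigma}$, and for $\operatorname{Re}w\ge-\sigma$,*

$$\sum_{t\ge0}z^{2t}[\omega T_i^t(I-\omega L_i)^{-1}]_{mj}=z^{\ell_j-\ell_m-1}[(\lambda(w)I-B_i)^{-1}]_{mj}. \tag{3.3}$$

*Moreover, with equality for $\sigma=0$,*

$$\sum_{t\ge0}e^{\sigma(t+1)}|\omega T_i^t(I-\omega L_i)^{-1}|\le\sum_{k\ge1}e^{\sigma k}|p_k(B_i)|. \tag{3.4}$$

*Proof.* By convexity, $\vartheta=\frac{1+\gamma}2e^{-\sigma}+\frac{1-\gamma}2e^{\sigma}\ge e^{-\gamma\sigma}$. Also $\vartheta=\cosh(\eta-\sigma)/\cosh\eta\le1$. The identity $\lambda(w-\sigma)=\vartheta\tilde\lambda(w)$ gives (3.2).

With $S=\operatorname{diag}(z^{\ell_m})$, consistent ordering gives

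$$S(I-\omega L_i)(I-z^2T_i)S^{-1}=\omega z(\lambda(w)I-B_i).$$

If $\operatorname{Re}w\ge-\sigma$ and $\lambda(w)$ is real, then $\operatorname{Im}w\in\pi Z$ and $|\lambda(w)|\ge\vartheta$. So the right side is nonsingular for $\operatorname{Re}w\ge-\sigma$, which yields the bound on $\rho(T_i)$ and (3.3).

By (3.3), the coefficient of $z^{2t}$ is $p_k(B_i)_{mj}$ with $k=2t+1+\ell_m-\ell_j$, and every nonzero $p_k(B_i)_{mj}$ occurs in this way. Such an entry requires $k-1\ge\operatorname{dist}(m,j)\ge|\ell_m-\ell_j|$, hence $t+1\le k$. This proves (3.4). ∎

In the rest of this section, $P$ is a real matrix with $\|P\|_\infty<1$ which is self-adjoint in $\ell^2(\pi)$. The positive weights satisfy $\sum\pi_m\le e^\Lambda\min\pi_m$, where $\Lambda\ge\ln2$. We put $\Delta=I-P$.

**Lemma 2.** *There is an absolute constant $C$ such that, for $t>0$ and $j\ge1$,*

$$\|(t\Delta)^je^{-t\Delta}\|_\infty\le(Cj\max\{j,\Lambda\})^{j/2}.$$

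*Proof.* A symmetric $L^\infty$-contractive semigroup is contractive on $L^r$, $1<r<\infty$, in the sector $|\arg\tau|\le\arccos|1-2/r|$. This theorem is due to Liskevich, Perelmuter and Kriegler; see [12, Theorem 1]. Taking $1/r=\sin^2(\phi/2)$ and comparing norms gives

$$\|e^{-\tau\Delta}\|_\infty\le e^{\Lambda/r}\le e^{\Lambda\phi^2/4}\qquad(|\arg\tau|\le\phi\le1).$$

Apply Cauchy's estimate on $|\tau-t|=t\sin\phi$ with $\phi=\min\{1,\sqrt{j/\Lambda}\}$. ∎

We next compare $p_k$ with the averaged heat propagator

$$g_k(h)=\frac12\int_{k/\gamma}^{(k+2)/\gamma}e^{-sh}\,ds .$$

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. For each sufficiently small $\varepsilon>0$ there are $C,c>0$, depending only on $\varepsilon$, such that whenever $\kappa=\gamma k\ge C$, some function*

$$f_k(h)=g_k(h)\Big[1+\sum_{1\le j<\varepsilon\kappa}a_j(kh/\gamma)^j\Big],\qquad |a_1|\le \frac{C_1}\kappa,\quad |a_j|\le\Big(\frac{C_1}{j\kappa}\Big)^{j/2},$$

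*satisfies*

$$|p_k(\mu)-f_k(1-\mu)-(-1)^{k-1}f_k(1+\mu)|\le C\gamma^{-1}e^{-c\kappa}\qquad(-1\le\mu\le1). \tag{3.5}$$

*Proof.* Put $\mu=1-h$ and $u=kh/\gamma$. For complex $|h|\le c_0\gamma^2$, with $c_0$ a small absolute constant, (3.1) gives

$$R=\gamma-\frac h\gamma+O\Big(\frac{|h|^2}{\gamma^3}\Big),\qquad k\ln s_+=-u+O\Big(\frac{|u|^2}{\kappa}\Big).$$

Also $\gamma g_k(h)=e^{-u}(1+O(|h|/\gamma))$. Hence $\Psi(u)=s_+^k/(Rg_k)$ is analytic for $|u|\le c_0\kappa$, and $|\ln\Psi(u)|=O((|u|+|u|^2)/\kappa)$.

Let $a_j$ be its Taylor coefficients. The bound on $a_1$ is immediate. For $j\le c_0^2\kappa$ we have $|\Psi|\le C_1^{j/2}$ on $|u|=\sqrt{j\kappa}$, which gives the bound on $a_j$. Keep the terms with $j<M=\lfloor\varepsilon\kappa\rfloor$, and put $r=\sqrt{M\kappa}$. By parity it suffices to treat $0\le\mu\le1$. Note that $0\le\gamma g_k(h)\le e^{-u}$ for $h\ge0$.

For $0\le u\le r/2$, the Taylor remainder gives

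$$\gamma|s_+^k/R-f_k(h)|\le2C_1^{M/2}(u/r)^Me^{-u}\le2(C_1\varepsilon)^{M/2}.$$

Here also $|s_-^k/R|\le C\gamma^{-1}e^{-\kappa}$, because $0<s_-<s_+$ and $s_+s_-=e^{-2\eta}$.

For $u\ge r/2$, the inequality $u^je^{-u/2}\le j^j$ gives

$$\gamma|f_k(h)|\le e^{-u/2}\sum_{j\ge0}(C_1\varepsilon)^{j/2}\le2e^{-r/4}.$$

This applies in particular to $f_k(1+\mu)$. Finally, $\max|s_\pm|$ is nondecreasing in $\mu\in[0,1]$, and $s_+^k\le e^{-r/4}$ at $u=r/2$. So for $u\ge r/2$ and $\mu\ge0$,

$$|p_k(\mu)|\le2k\max|s_\pm|^{k-1}\le2\kappa\gamma^{-1}e^{-r/8}.$$

Since $M,r\ge c\kappa$, these estimates prove (3.5). ∎

The key estimate says that, after an initial period, the SOR response to boundary data is hardly larger in total than that of an exact solve with the comparison matrix.

**Lemma 4.** *There is an absolute constant $C$ with the following property. Suppose that the graph of $P$ is bipartite, that $b\ge0$ satisfies $|P|\mathbf 1+b\le\mathbf 1$, and that the integer $\delta\le e^\Lambda$ satisfies $\gamma\delta\ge C\Lambda$. Then*

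$$\sum_{k\ge\delta}|p_k(P)|\,b\le(I-|P|)^{-1}b+\frac{C\Lambda}{\gamma\delta}\mathbf 1 .$$

*Proof.* Insert $P$ in (3.5). Passing from $\ell^2(\pi)$ to the maximum norm costs a factor $e^{\Lambda/2}$, and $\gamma^{-1}\le\delta\le e^\Lambda$. The errors therefore sum to at most

$$Ce^{\Lambda/2}\gamma^{-2}e^{-c\gamma\delta}\le Ce^{5\Lambda/2-c\gamma\delta}\le C/(\gamma\delta).$$

There is a diagonal sign matrix $S$ with $SPS=-P$, so $f_k(I+P)=Sf_k(\Delta)S$. Thus the $(m,j)$ entry of $f_k(\Delta)+(-1)^{k-1}f_k(I+P)$ is $2f_k(\Delta)_{mj}$ for one parity of $k$ and zero for the other.

Put $\bar\Delta=I-|P|$. Then $|e^{-s\Delta}|\le e^{-s\bar\Delta}$ and $\bar\Delta^{-1}b\le\mathbf 1$. For $k$ of a fixed parity, the intervals defining $g_k$ do not overlap. Hence the leading terms $2g_k(\Delta)$ contribute at most $\int_0^\infty e^{-s\bar\Delta}b\,ds=\bar\Delta^{-1}b$.

It remains to sum $|f_k(\Delta)-g_k(\Delta)|b$. Consider a block $k_0\le k<2k_0$, and put $\kappa_0=\gamma k_0$ and $\tau=k_0/(2\gamma)$. Since $g_k(\Delta)=e^{-\tau\Delta}g_{k-k_0/2}(\Delta)$ and $k/\gamma\le4\tau$,

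$$|f_k(\Delta)-g_k(\Delta)|\le Yg_{k-k_0/2}(\bar\Delta),\qquad Y=\sum_{1\le j<2\varepsilon\kappa_0}4^j\bar a_j\,|(\tau\Delta)^je^{-\tau\Delta}|,$$

where $\bar a_j$ is the largest $|a_j|$ in the block. Lemmas 2 and 3 give, with $C_2$ independent of $\varepsilon$,

$$\|Y\|_\infty\le\frac{C_2\sqrt\Lambda}{\kappa_0}+\sum_{2\le j<2\varepsilon\kappa_0}\Big(\frac{C_2\max\{j,\Lambda\}}{\kappa_0}\Big)^{j/2}.$$

Fix $\varepsilon\le1/(8C_2)$ and require $\kappa_0\ge4C_2\Lambda$. Every bracket is then at most $1/4$, so $\|Y\|_\infty\le C\Lambda/\kappa_0$. As $\sum_kg_{k-k_0/2}(\bar\Delta)b\le\bar\Delta^{-1}b\le\mathbf 1$, the block contributes at most $C\Lambda/\kappa_0$. Sum over $k_0=\delta,2\delta,4\delta,\dots$. ∎

## 4. Convergence Analysis of Methods I and II

Define the gain matrix

$$G(\sigma)=\sum_{i=1}^\alpha E_i\sum_{t\ge0}e^{\sigma(t+1)}|T_i^tW_i|.$$

The following criterion adapts the argument of [2] to processors with memory. It is of the same kind as the $\ell^1$ small-gain theorem of robust control [13].

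**Theorem 1.** (a) *If $\sigma>0$, $\rho(T_i)<e^{-\sigma}$ for all $i$, and $\rho(G(\sigma))<1$, then Methods I and II are convergent with rate $\sigma$.*

(b) *If $\rho(G(0))>1$, then both are unstable.*

*Proof.* Take $x^*=0$.

*Part I.* Under the hypotheses of (a), choose a weighted maximum norm with $\|G(\sigma)\|=\beta<1$. Let $l(p)$ be the round containing $p$. Suppose that processor $i$ has swept at the times $p_0>\dots>p_{\nu-1}$ before $p$, receiving the data $u^0,\dots,u^{\nu-1}$. While the iterates stay in a small enough neighbourhood of $0$,

$$y^{i,p}=T_i^\nu y^{i,0}+\sum_{t<\nu}T_i^t(W_iu^t+r^t),\qquad\|r^t\|\le\varepsilon(\|y^{i,p_t}\|+\|u^t\|).$$

By the definition of rounds, $\nu\ge l(p)$, and all data used at time $p_t$ belong to rounds at least $l(p)-t-1$. Let $X_p$ and $Y_p$ be the maxima of $e^{\sigma l(p')}\|x^{p'}\|$ and $e^{\sigma l(p')}\mathcal E_{p'}$ over $p'\le p$. We obtain

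$$X_{p+1}\le\beta X_p+C(Y_0+\varepsilon Y_p),\qquad Y_{p+1}\le C(Y_0+X_p+\varepsilon Y_p).$$

Since $X_p\le X_{p+1}$, it follows that $Y_{p+1}\le C'(Y_0+\varepsilon Y_p)$, with $C'\ge1$ independent of $\varepsilon$ and of the schedule. Choose $\varepsilon\le1/(2C')$. For small $Y_0$, induction shows that the iterates stay in the neighbourhood and that $Y_p\le2C'Y_0$. This proves (a).

*Part II.* For (b), start with one synchronous step and put $u^+=x^1$, $u^-=x^0$. Then repeat a period of $2n$ phases, indexed by $(m,\pm)$, each of $\tau$ steps with all processors active.

In phase $(m,\pm)$, when $t$ further steps remain, processor $i$ reads $u_j^\pm$ if $(T_i^tW_i)_{mj}\ge0$, and $u_j^\mp$ otherwise. If $m\notin J_i$, it reads $u^+$. The value of $x_m$ at the end of the phase serves as $u_m^\pm$ in the next period. The delays are bounded.

Let $M_\tau$ be the derivative at $0$ of the period map on the states $(u^+,u^-,y^1,\dots,y^\alpha)$. Lemma 1 gives $\rho(T_i)<1$. Hence $M_\tau$ has a limit $M_\infty$, under which $u^+-u^-$ is multiplied by $G(0)$. If $\mathbf w$ is a left Perron vector of $G(0)$, the functional $\mathbf w^T(u^+-u^-)$ is therefore a left eigenvector of $M_\infty$ for $\rho(G(0))$.

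To first order,

$$x^1-x^0=-\omega\sum_iE_i(I-\omega L_i)^{-1}(Ax^0)|_{J_i}.$$

This is $-\omega Ax^0$ multiplied by a unit lower triangular matrix, so some direction $x^0$ makes the functional nonzero. Choose $r\in(1,\rho(G(0)))$ different from the moduli of the eigenvalues of $M_\infty$. The linearized initial state then has a nonzero spectral component outside the circle of radius $r$. By continuity the same holds for $M_\tau$, for a large $\tau$ which we now fix.

Split the states as $\zeta_{\rm out}+\zeta_{\rm in}$ accordingly. In adapted norms, $M_\tau$ stretches $\zeta_{\rm out}$ by more than $r$ and $\zeta_{\rm in}$ by less than $r$. Take a cone $\|\zeta_{\rm in}\|\le C\|\zeta_{\rm out}\|$ with the initial direction in its interior. Near $0$, the period map $M_\tau\zeta+o(\|\zeta\|)$ preserves this cone and multiplies $\|\zeta_{\rm out}\|$ by at least $r$. This proves (b). ∎

Let $\Gamma$ be the set of communicated unknowns, that is, the indices of the nonzero columns of the $C_i$. The columns of $G(\sigma)$ outside $\Gamma$ vanish, so its spectral radius is that of its $\Gamma\times\Gamma$ block. We say that the multisplitting has *overlap $\delta$*, an integer with $1\le\delta\le n$, if

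$$\operatorname{dist}(m,j)\ge\delta\qquad\text{whenever } m\in\Gamma,\quad e_m^{(i)}>0,\quad j\notin J_i .$$

Since $A$ is an H-matrix, there are $v>0$ and $0<\rho_0<1$ with $|B|v\le\rho_0v$. Put

$$\Lambda=\ln\frac{\sum_mv_m^2}{\min_mv_m^2},\qquad q=\max_{m\in\Gamma}\frac1{v_m}\Big[\sum_iE_i(I-|B_i|)^{-1}|C_i|v\Big]_m\le\rho_0 .$$

Thus $q$ is the contraction factor on $\Gamma$ of the Schwarz method with exact solves for the comparison matrix.

**Theorem 2.** *There is an absolute constant $C_*$ with the following property. Let $F'(x^*)$ be a consistently ordered symmetric H-matrix with positive diagonal, and let the multisplitting have overlap $\delta$. If*

$$1<\omega\le2-\frac{C_*\Lambda}{(1-q)\delta}, \tag{4.1}$$

*then Methods I and II are convergent with rate $\sigma=\frac12\min\{\gamma,\ \gamma^{-1}\ln(1/\rho_0)\}$.*

*Proof.* In Lemma 1 we have $\vartheta\ge\sqrt{\rho_0}>\rho(B_i)$ and $\tilde\gamma\ge\gamma-\sigma\ge(2-\omega)/4$. In particular $\rho(T_i)<e^{-2\sigma}$. With $V=\operatorname{diag}(v_m)_{m\in J_i}$, put

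$$P=\vartheta^{-1}V^{-1}B_iV,\qquad b=\vartheta^{-1}V^{-1}|C_i|v,\qquad\pi_m=v_m^2 .$$

For large $C_*$ these satisfy the hypotheses of Lemma 4, with $\tilde\gamma$ in place of $\gamma$.

Let $m\in\Gamma$ and $e_m^{(i)}>0$. The support of $b$ is at distance at least $\delta-1$ from $m$, so $[|\tilde p_k(P)|b]_m=0$ for $k<\delta$. Now (3.4), (3.2) and Lemma 4 give

$$\frac{[G(\sigma)v]_m}{v_m}\le\sum_{\nu\ge1}\beta_\nu\vartheta^{-\nu}+\frac{C\Lambda}{(2-\omega)\delta},\qquad\beta_\nu=\frac1{v_m}\Big[\sum_iE_i|B_i|^{\nu-1}|C_i|v\Big]_m .$$

By definition $\sum\beta_\nu\le q$. Telescoping the inequality $|C_i|v\le(\rho_0I-|B_i|)v|_{J_i}$ gives $\sum\beta_\nu\rho_0^{-\nu}\le1$. By the Cauchy–Schwarz inequality,

$$\sum_\nu\beta_\nu\vartheta^{-\nu}\le\sqrt q\le1-\tfrac12(1-q).$$

For large $C_*$, (4.1) therefore implies $\rho(G(\sigma))<1$, and Theorem 1 applies. ∎

## 5. The Sharp Threshold for the Model Problem

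Let $F'(x^*)$ be the $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,N-1\}^d$ in any consistent ordering, for instance lexicographic or red-black. Thus $B_{mj}=1/(2d)$ for neighbouring points.

As in the experiments of [1], take two blocks. Let $J_1$ consist of the points with first coordinate less than $b$, and $J_2$ of those with first coordinate greater than $a$. The integers $a,b$ satisfy

$$a/N\to a_0,\qquad b/N\to b_0,\qquad0<a_0<b_0<1 .$$

The weights are arbitrary. The set $\Gamma$ consists of the planes $a$ and $b$, each of which lies in only one block, and the overlap is $\delta=b-a$. Constants may now depend on $d,a_0,b_0$ and $\varepsilon$.

**Theorem 3.** *Let $d\ge2$ and $0<\varepsilon<1$. In this setting the following hold for all large $N$.*

(a) *If $1<\omega\le2-(\sqrt d+\varepsilon)\ln N/\delta$, then Methods I and II are convergent with rate $c/((2-\omega)N^2)$.*

(b) *If $2-(\sqrt d-\varepsilon)\ln N/\delta\le\omega<2$, then both are unstable.*

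(c) *If $F$ is affine and $\omega\in(1,2)$ lies outside the range of* (b)*, then Method I is not convergent with any rate above $4\pi^2/((2-\omega)N^2)$.*

*In particular, for affine $F$ the best rate of Method I over $1<\omega<2$ has exact order $1/(N\ln N)$.*

For comparison, the rate has order $N^{-2}$ when $\omega>1$ satisfies (1.2), and order $N^{-1}$ for optimal sequential SOR [10].

*Proof.* We proceed in four parts.

*Part I. The transfer function.* Let $x',y'\in\{1,\dots,N-1\}^{d-1}$ denote tangential coordinates, and put

$$K_k(x',y')=[p_k(B_1)C_1]_{(a,x'),(b,y')}.$$

A point of the plane $b$ has exactly one neighbour in $J_1$. By (3.4), the row sum of $G(\sigma)$ at $(a,x')$ is at most $\sum_{k,y'}e^{\sigma k}|K_k(x',y')|$, with equality for $\sigma=0$. The rows on the plane $b$ are treated in the same way, with $(a,b)$ replaced by $(N-b,N-a)$.

Use the orthonormal basis $\psi_\xi(x')=(2/N)^{(d-1)/2}\prod_\nu\sin\xi_\nu x'_\nu$, where $\xi=\pi j/N$ and $j\in\{1,\dots,N-1\}^{d-1}$. Separation of variables gives

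$$\sum_kK_k(x',y')e^{-kw}=\sum_\xi\hat K(w,\xi)\psi_\xi(x')\psi_\xi(y'), \tag{5.1}$$

where

$$\hat K=\frac{\sinh a\varphi}{\sinh b\varphi},\qquad\cosh\varphi=d\lambda(w)-\sum_\nu\cos\xi_\nu .$$

Choose $\varphi$ with $\beta=\operatorname{Re}\varphi\ge0$. For $\beta>0$,

$$|\hat K|\le\frac{2e^{-\delta\beta}}{1-e^{-2b\beta}}. \tag{5.2}$$

*Part II. Proof of* (a). Take $v_m=\prod_{\nu=1}^d\sin(\pi m_\nu/N)$ and $\rho_0=\cos(\pi/N)$, so that $\Lambda=O(\ln N)$. By (5.1) at $w=0$, the rows on the plane $a$ contribute at most $a\sin(\pi b/N)/(b\sin(\pi a/N))$ to $q$. This has a limit below 1, and the other plane is similar. So Theorem 2 proves (a) when $\gamma\ge C\ln N/N$. It remains to consider an arbitrary sequence of parameters with

$$(\sqrt d+\varepsilon)\frac{\ln N}{2\delta}\le\gamma\le\frac{C\ln N}{N}.$$

Put $\sigma=1/(d\gamma N^2)$, so that $\sigma/\gamma\to0$. Then $\vartheta\ge1-1/(dN^2)>\rho_0$, and Lemma 1 applies.

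We compare $K$ with the kernel $K^+$ obtained from (5.1) on replacing $\lambda$ by

$$\lambda^+(w)=1+\tfrac\gamma2(1-e^{-2w}).$$

The Neumann series shows that $K_k^+\ge0$, and that $K_k^+=0$ for odd $k$. It converges for $\operatorname{Re}w\ge-\sigma$, since $\lambda^+(-\sigma)>\rho_0$.

Define $u\in(0,\pi)$ by $1-\cos u=d(1-\lambda^+(-\sigma/2))$, so that $Nu\to1$. The function $\sin(um_1)/\sin(ub)$ of the first coordinate is a supersolution for $\lambda^+(-\sigma/2)I-B_1$ with boundary value 1 on the plane $b$. Hence

$$\sum_{k,y'}e^{\sigma k/2}K_k^+(x',y')\le\frac{\sin ua}{\sin ub}\longrightarrow\frac{\sin a_0}{\sin b_0}<1. \tag{5.3}$$

For fixed $x',y'$, the sequence $K_k$ is supported on one parity class $k\equiv\iota\in\{0,1\}$. Put $D_k=K_k-K^+_{k-\iota}$. The modulus of its transform is $\pi$-periodic in $\operatorname{Im}w$. Write $w=-\sigma+\mathrm i\theta$ and $\theta=\sigma s$. The Cauchy–Schwarz inequality, Parseval's identity and $\psi_\xi^2\le(2/N)^{d-1}$ give

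$$\Big(\sum_{k,y'}e^{\sigma k/2}|D_k|\Big)^2\le\frac{CN^{d-1}}{\sigma}\sum_{k,y'}e^{2\sigma k}D_k^2\le C\sum_{\iota=0}^1\sum_j\int_{|s|\le\pi/(2\sigma)}|\hat K-e^{-\iota w}\hat K^+|^2ds. \tag{5.4}$$

We show that the right side tends to zero. For fixed $j$ and $s$, both kernels have

$$N^2(\cosh\varphi-1)\to\tfrac12\pi^2|j|^2-1+\mathrm is,$$

and this limit has positive real part. So the integrand tends to zero pointwise.

Put $\mu=\sum_\nu(1-\cos\xi_\nu)\ge2|j|^2/N^2$. For $K^+$, the number $\cosh\varphi-1$ is the sum of a real number at least $\mu/4$ and of $\frac{d\gamma}{2}e^{2\sigma}(1-e^{-2\mathrm i\theta})$. It thus has positive real part and modulus at least $c(\mu+\gamma|\theta|)$. The identity $2\cosh\beta=|\cosh\varphi-1|+|\cosh\varphi+1|$ yields

$$\beta^2\ge c(\mu+\gamma|\theta|),\qquad\text{hence}\qquad N\beta\ge c(|j|+|s|^{1/2}). \tag{5.5}$$

By (5.2), this gives a fixed summable and integrable majorant for $|\hat K^+|^2$.

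For $K$ we have $\lambda(w)=\vartheta\cos\theta+\mathrm i\gamma_1\sin\theta$, with $\gamma_1=\gamma\cosh\sigma-\sinh\sigma\sim\gamma$. Hence, for $|\theta|\le\pi/2$,

$$\operatorname{Re}\cosh\varphi\ge1-d(1-\cos\theta)+\mu/2. \tag{5.6}$$

Distinguishing whether or not $d(1-\cos\theta)\le1$, we deduce $1-(\operatorname{Re}\cosh\varphi)^2\le d\sin^2\theta$. Put $Z=\sinh^2\beta$. Then

$$\sin^2(\operatorname{Im}\varphi)\le\cosh^2\beta-(\operatorname{Re}\cosh\varphi)^2\le Z+d\sin^2\theta,$$

and the imaginary part of $\cosh\varphi$ gives

$$d^2\gamma_1^2\sin^2\theta\le Z(Z+d\sin^2\theta). \tag{5.7}$$

Fix a large $M$. If $|\sin\theta|\le M\gamma_1$, then (5.7) gives $Z\ge c\gamma|\theta|\ge c'\theta^2$, while (5.6) gives $\mu\le Z+d\theta^2$. So (5.5) holds for $K$ in this range, with a constant depending on $M$.

If $|\sin\theta|>M\gamma_1$, then (5.7) gives $Z\ge d\gamma_1^2M^2/(1+M^2)$. For $M$ large in terms of $\varepsilon$, it follows that $2\delta\beta\ge(d+c)\ln N$. The contribution of $|\hat K|^2$ from this range is then

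$$O(N^{d-1}\sigma^{-1}N^{-d-c})=O(N^{-c}\ln N).$$

Dominated convergence now shows that (5.4) tends to zero, uniformly in $x'$. With (5.3), all row sums of $G(\sigma/2)$ on $\Gamma$ are below 1 for large $N$. Theorem 1 gives (a).

*Part III. Proof of* (b). We test $K$ against a wave that focuses at $(a,x')$. The use of stationary phase for such lower bounds comes from the maximum-norm theory of difference schemes [14].

Put $\eta_0=(\sqrt d-\varepsilon/2)\ln N/(2\delta)$. In the range of (b), $\eta\le\eta_0$ for large $N$. For $w=\eta_0-\eta+\mathrm i\theta$ we therefore have $\operatorname{Re}w\ge0$ and

$$\lambda(w)=\cos\theta+\mathrm i\eta_0\sin\theta+O(\eta_0^2).$$

Let $\Phi(\theta,\xi)=\arccos(d\cos\theta-\sum_\nu\cos\xi_\nu)$. At $\xi=0$ and small $\theta>0$, with $t=1-\cos\theta$,

$$\Phi_\theta^2=\frac{d(2-t)}{2-dt},\qquad\Phi_{\theta\xi}=0,\qquad\Phi_{\xi\xi}=-\frac{I}{\sin\Phi}.$$

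Thus $\Phi_\theta\to\sqrt d$ as $\theta\downarrow0$, and $\Phi_{\theta\theta}>0$ because $d\ge2$. Choose a small $\theta_0>0$ and a closed ball $\mathcal U$ about $(\theta_0,0)$ on which $\Phi$ is smooth, its Hessian is nonsingular, and $0<(\sqrt d-\varepsilon/2)\Phi_\theta<d$.

On $\mathcal U$ we have $\varphi=\mathrm i\Phi+\eta_0\Phi_\theta+O(\eta_0^2)$. Since $N\eta_0\to\infty$ and $N\eta_0^2\to0$, it follows uniformly on $\mathcal U$ that

$$e^{\mathrm i\delta\Phi}\hat K=(1+o(1))e^{-\delta\eta_0\Phi_\theta},\qquad e^{-\delta\eta_0\Phi_\theta}\ge N^{-d/2+c}. \tag{5.8}$$

Let $\chi\ge0$ be smooth, supported in $\mathcal U$, even in each $\xi_\nu$, and equal to 1 near $(\theta_0,0)$. Put

$$r_k(x',y')=\sum_\xi\psi_\xi(x')\psi_\xi(y')\int\chi\,e^{\mathrm i(\delta\Phi-k\theta)}d\theta .$$

By (5.1) and orthonormality,

$$\sum_{k,y'}e^{-k(\eta_0-\eta)}K_k(x',y')r_k(x',y')=\sum_\xi\psi_\xi(x')^2\int\chi\,e^{\mathrm i\delta\Phi}\hat K\,d\theta. \tag{5.9}$$

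For fixed $c'\in(0,1)$, the sums $N^{-1}\sum_{1\le j\le c'N}\sin^2(\pi jx/N)$ are bounded below, uniformly in $1\le x\le N-1$. To see this, assume $x\le N/2$ by symmetry, pair $j$ with $j+\min\{\lfloor c'N/2\rfloor,\lfloor N/(2x)\rfloor\}$, and use $\sin^2t+\sin^2(t+t')\ge1-|\cos t'|$. By (5.8), the real part of (5.9) is therefore at least $cN^{-d/2+c}$ for every $x'$.

Next we bound $r_k$. Let

$$\mathcal I(k,\zeta)=\iint\chi\,e^{\mathrm i(\delta\Phi-k\theta-\zeta\cdot\xi)}d\theta\,d\xi .$$

The Fourier transform of a smooth compactly supported density on a hypersurface of $R^{d+1}$ with nonzero Gaussian curvature decays with exponent $d/2$ [15, Ch. VIII, §3]. Applied to the graph of $\Phi$, this gives $|\mathcal I|\le C\delta^{-d/2}$ for all $k,\zeta$. For $|\zeta|\ge C\delta$, integration by parts in $\xi$ gives $|\mathcal I|\le C|\zeta|^{-2d}$.

Write the products of sines in $r_k$ as differences of cosines, use evenness in $\xi$, and apply Poisson summation. Then $(2\pi)^{d-1}r_k$ is a signed sum of the $2^{d-1}$ series

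$$\sum_{\mathbf n\in Z^{d-1}}\mathcal I(k,\zeta+2N\mathbf n),\qquad\zeta_\nu=x'_\nu\pm y'_\nu .$$

Only boundedly many terms have $|\zeta+2N\mathbf n|<C\delta$. Hence $|r_k|\le CN^{-d/2}$.

Comparison with (5.9) gives $\sum_{k,y'}|K_k(x',y')|\ge cN^{c}$ for every $x'$. All row sums of $G(0)$ on $\Gamma$ thus exceed 1 for large $N$, and Theorem 1 gives (b).

*Part IV. Proof of* (c). Here $\gamma N\to\infty$. Since $\lambda(-s)\le1-\gamma s/2$ for $0\le s\le\gamma/2$, there is $\sigma_1\le\pi^2/(\gamma N^2)$ with $\lambda(-\sigma_1)=\rho_0>\rho(B_i)$. For $1\le z\le e^{\sigma_1}$, (3.3) shows that

$$Q(z)=\sum_iE_i\sum_{t\ge0}z^{2t+2}T_i^tW_i$$

is nonnegative. We have $\rho(Q(1))\le q<1$.

At $z=e^{\sigma_1}$, the vector $\tilde v_m=z^{-\ell_m}v_m$ satisfies $Q(z)\tilde v\ge\tilde v$. This follows from (3.3), because $(\rho_0I-B_i)^{-1}C_iv=v|_{J_i}$ and neighbouring levels $\ell_m$ differ by one. By continuity and the Perron–Frobenius theorem, $Q(z)x=x$ for some $z\in(1,e^{\sigma_1}]$ and some real $x\ne0$.

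Each synchronous step multiplies the errors $y^i=\sum_tz^{2t+2}T_i^tW_ix$ by exactly $z^{-2}$. So no rate exceeds $2\sigma_1\le4\pi^2/((2-\omega)N^2)$. ∎

**Remark I.** The unstable schedules read messages out of order, as the model of [1] permits. We do not determine the threshold for messages that arrive in order, or for $d=1$, where the Hessian in Part III vanishes.

**Remark II.** The rates are asymptotic in the number of rounds. The constants $C$ and $\varepsilon_0$ in (2.2) are independent of the schedule, but may depend on the problem, on $N$ and on $\omega$.

## 6. An Example

With $h=1/(n+1)$, the test problem of [1] has the form

$$a_{j+1}(x_{j+1}-x_j)-a_j(x_j-x_{j-1})=h^2g_je^{x_j},\qquad x_0=0,\quad x_{n+1}=1,$$

where $1\le a_j\le2$ and $2/e\le g_j\le8$. Up to sign, its Jacobian is a symmetric tridiagonal M-matrix, with diagonal $D$, say.

The maximum principle gives $x_j^*\le1$. The right side is then $O(h^2)$, so $x^*$ is bounded uniformly in $n$. Taking $v=D^{1/2}\mathbf 1$ in the scaled variables, we obtain $\rho_0=1-ch^2$ and $\Lambda=\ln n+O(1)$.

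Consider two blocks with overlap $\delta$. The solution of the homogeneous linearized equation on a block, with values 0 at the physical end and 1 at the artificial end, has increasing flux towards the latter. As $1\le a_j\le2$, this gives $q\le1-\delta h/2$.

Both decompositions used in [1] keep $\delta h$ bounded away from zero. For a sufficiently large constant $C$ and all large $n$, Theorem 2 therefore shows that Methods I and II with $\omega=2-C\ln n/n$ converge locally under every schedule, with rate at least $c/(n\ln n)$. We have not computed $C_*$, and the runs in [1] share one iterate in the overlap, so this does not certify those particular runs at $n=30$.
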